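# From Consistency to Minimax Rates: The Accuracy of Sample Local Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the local depth of Paindaveine and Van Bever (2013) can be estimated. For halfspace depth in dimension $d\ge2$, and densities dominated by a multiple of a Cauchy density, we determine the minimax risk for every sample size $n$ and every locality level $\beta\in(0,1]$, up to constants depending on $d$. Sample local depth attains this risk. For $\beta\le1/2$ and a fixed, sufficiently large dominating constant, the risk has order $\min\{1,\beta^{-1}n^{-1/(d+1)}\}$, and the upper bound is uniform in the location. If such a density is continuous, then at a point where it is positive and differentiable the error is $O_P((n\beta)^{-1/2})$ as $\beta\to0$ and $n\beta\to\infty$, and we derive limit laws. We also prove that, for any absolutely continuous distribution, the local halfspace and simplicial depths are strongly consistent uniformly over $\mathbb R^d$ and over levels bounded away from zero. For general depths, consistency is obtained under a condition excluding plateaus, which cannot be dropped.

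Keywords and phrases: Convex approximation, halfspace depth, local depth, minimax rates, uniform consistency.

## 1 INTRODUCTION

A depth function ranks the points of $\mathbb R^d$ by their centrality in a distribution. The best-known examples are the halfspace depth of Tukey (1975) and the simplicial depth of Liu (1990); see Zuo and Serfling (2000) for a general framework. A single center-outward ranking describes a multimodal distribution poorly, which led Agostinelli and Romanazzi (2011) and Paindaveine and Van Bever (2013) to localize depth. The latter paper, hereafter PV, symmetrizes the distribution about the point $x$ of interest and takes the depth region of probability $\beta$ as a neighborhood of $x$. Local depth is the depth of $x$ in the original distribution conditioned on this neighborhood.

The statistical justification of this construction is Theorem 3.1 of PV, which states almost sure convergence of sample local depth at a fixed $x$, along levels $\beta_n\to\beta>0$. Their applications call for more. Classification compares depths at many locations and at a data-driven level, while their symmetry tests let the smallest level tend to zero.

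Some stronger results exist in related settings. Fernandez-Piana and Svarc (2018) bound the error of univariate local simplicial depth uniformly in $x$, and deduce uniform consistency for its average over projections. Gismondi et al. (2026) prove uniform consistency, at a fixed level, for a local cosine distance depth on spheres. Francisci et al. (2020) treat local depths of the Agostinelli–Romanazzi type, whose sample versions are U-statistics. In these works, the shape of the neighborhoods does not have to be estimated. For the multivariate PV construction, Wang et al. (2025) study continuity in $x$ and deduce, from the theorem of PV, pointwise consistency of averages over $\beta$. We know of no rate of convergence for this construction when $d\ge2$.

Our main result gives the minimax rate for local halfspace depth when $d\ge2$ and the density is dominated by a multiple of a Cauchy density. It is sharp jointly in $n$, in $\beta$ and in the dominating constant. Global halfspace depth can be estimated at rate $n^{-1/2}$ in every dimension. In contrast, at any fixed $\beta<1$, the best worst-case rate for local halfspace depth is $n^{-1/(d+1)}$. We complement this with a generic uniform consistency theorem, and with limit laws at regular points as $\beta_n\to0$.

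Section 2 presents two examples showing what can go wrong. Section 3 recalls the definitions (Section 3.1) and establishes uniform consistency (Section 3.2). Section 4 contains the minimax theorem, and Section 5 deals with extreme localization. Proofs are given in the Appendix.

## 2 MOTIVATING EXAMPLES

Both examples show that a small change in a depth function may move much probability into or out of a neighborhood. We write $D_H$ for halfspace depth.

### 2.1 A depth with a plateau

Take $d=1$ and $D=\min(D_H,1/8)+\max(D_H-1/4,0)$. This continuous nondecreasing transform of $D_H$ satisfies the assumptions of Theorem 3.1 of PV. Let $P$ be uniform on $(0,1)$, $x=1/4$ and $\beta=1/2$.

Because of the plateau, the smallest depth region of probability at least $1/2$ is $[-1/4,3/4]$. Conditionally on this interval, $x$ has halfspace depth $1/3$, so its local depth is $5/24$.

In the symmetrized sample, the $j$th closest observation to $x$ has halfspace depth $(n-j+1)/(2n)$. This exceeds $1/4$ for $j\le\lceil n/2\rceil$, so the sample neighborhood contains exactly the $\lceil n/2\rceil$ closest observations. The halfspace depth of $x$ among them tends to $1/2$ almost surely. Sample local depth therefore tends to $3/8\ne5/24$. Thus the theorem of PV needs an additional assumption, given in Section 3.2.

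### 2.2 Two remote clusters

Take $d\ge2$, $x=0$ and halfspace depth. Put mass $\beta-m$ near the origin, and mass $m$ in each of two thin layers along the unit sphere, one on the first coordinate axis and one on the second. Split the remaining mass between two remote clusters, one on each axis.

The heavier cluster raises the depth of the layer on its own axis, and so decides which layer enters the neighborhood of $0$. If the layers have thickness of order $m$, a tangent hyperplane cuts off only a mass of order $m^{(d+1)/2}$ from them. A difference of that order between the cluster weights should therefore exchange the layers. Since weight differences of order $n^{-1/2}$ cannot be reliably detected, this suggests an unavoidable error $m/\beta$ with $m\asymp n^{-1/(d+1)}$. The proof of Theorem 4.1 makes this argument rigorous.

## 3 FROM POINTWISE TO UNIFORM CONSISTENCY

### 3.1 Depth and local depth

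By a depth we mean a bounded nonnegative function $D(y,Q)$ of a point $y\in\mathbb R^d$ and a probability measure $Q$, Borel measurable in $y$. The halfspace depth $D_H(y,Q)$ is the infimum of $Q[H]$ over closed halfspaces $H\ni y$. The simplicial depth $D_S(y,Q)$ is the probability that $y$ lies in the convex hull of $d+1$ independent draws from $Q$. We use the following properties, the first two labeled as in PV.

- (P1) *Affine invariance*: $D(y,Q)$ is unchanged when the same invertible affine map is applied to $y$ and $Q$.
- (Q1) *Weak continuity*: $D(y,Q_n)\to D(y,Q)$ if $Q_n\to Q$ weakly and $Q$ is absolutely continuous.
- (P4$^+$) *Stable vanishing at infinity*: for such sequences $(Q_n)$, $D(y_n,Q_n)\to0$ if $\|y_n\|\to\infty$.

Let $Q_x$ be the average of $Q$ and its reflection through $x$.

**Definition 3.1** (PV) *For $\beta\in(0,1]$, let $\alpha_x^\beta(Q)=\sup\{\alpha\ge0:Q_x[D(\cdot,Q_x)\ge\alpha]\ge\beta\}$. The neighborhood and the local depth of $x$ at level $\beta$ are*
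$$R_x^\beta(Q)=\{y:D(y,Q_x)\ge\alpha_x^\beta(Q)\},\qquad LD^\beta(x,Q)=D\big(x,Q[\,\cdot\mid R_x^\beta(Q)]\big).$$

Under (P1), the function $D(\cdot,Q_x)$ is symmetric about $x$. Its level sets then have the same probability under $Q$ and $Q_x$, so that
$$Q[D(\cdot,Q_x)>\alpha^\beta_x(Q)]\le\beta\le Q[R_x^\beta(Q)].\tag{3.1}$$
Sample local depth is $LD^\beta(x,P^{(n)})$, where $P^{(n)}$ is the empirical measure of independent observations $X_1,\dots,X_n$ from $P$. Throughout, $X$ has distribution $P$.

### 3.2 Uniform consistency

We exclude the behavior of Section 2.1 through the following condition on $(D,P,x)$.

- (N) *No plateau*: $P[D(X,P_x)=\alpha]=0$ for every $\alpha$.

Equivalently, $P[R^\beta_x(P)]=\beta$ for all $\beta$. The proof of Lemma A.1 in PV uses (P1) and this identity. As Section 2.1 shows, the identity does not follow from their assumptions.

**Theorem 3.1 (Uniform consistency)** *Let $D$ satisfy (P1) and (Q1), let $P$ be absolutely continuous, and let (N) hold at every point of a compact set $\mathcal X$. Then $(x,\beta)\mapsto LD^\beta(x,P)$ is continuous on $\mathcal X\times(0,1]$ and, for every $\beta_0\in(0,1]$,*
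$$\sup_{x\in\mathcal X}\ \sup_{\beta\in[\beta_0,1]}\big|LD^\beta(x,P^{(n)})-LD^\beta(x,P)\big|\xrightarrow{a.s.}0 .$$
*If (N) holds everywhere and $D$ also satisfies (P4$^+$), one may take $\mathcal X=\mathbb R^d$.*

Taking $\mathcal X=\{x\}$ gives the conclusion of Theorem 3.1 of PV. For the two classical depths, absolute continuity is the only assumption needed.

**Proposition 3.1** *The depths $D_H$ and $D_S$ satisfy (P1), (Q1) and (P4$^+$). They satisfy (N) for every absolutely continuous $P$ and every $x$.*

For $D_H$, Property (N) is close to the results of Laketa and Nagy (2022) on regions of constant depth.

## 4 RATES OF CONVERGENCE

From now on we consider local halfspace depth, denoted by $LD_H^\beta$.

### 4.1 Assumptions and the mass between depth contours

For $\kappa\ge1$, let $\mathcal P_\kappa$ consist of the distributions with a density satisfying
$$f(y)\le\kappa(1+\|y\|)^{-(d+1)},\tag{4.1}$$
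together with their images under invertible affine maps. Bounded densities with bounded support, finite mixtures of Gaussian densities, and Student densities with at least one degree of freedom all belong to some $\mathcal P_\kappa$.

Root-$n$ bounds for depth regions, such as those of Brunel (2019), rely on a lower bound for the growth of the marginal distribution functions. Such a condition may fail for separated clusters. We use the following inequality instead.

**Proposition 4.1** *For $d\ge2$, there is a constant $C$ depending only on $d$ such that, for all $P\in\mathcal P_\kappa$, $x\in\mathbb R^d$, $a\in\mathbb R$ and $\delta\ge0$,*
$$P[a\le D_H(X,P_x)\le a+\delta]\le\omega(\delta):=C\kappa^{(d-1)/(d+1)}\delta^{2/(d+1)}.$$

The exponent $2/(d+1)$ is familiar from the wet part of a convex body (Bárány and Larman, 1988), which corresponds to $a=0$ for a uniform distribution. See Pafis (2026) for log-concave measures, and Brunel (2017) for the mass outside a sample convex hull under bounded densities. Here the bound is needed at every depth level.

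### 4.2 The minimax rate

Define
$$r_n(\beta,\kappa)=\frac1{\sqrt n}+\frac1\beta\min\Big\{\beta,\ 1-\beta,\ \Big(\frac{\kappa^{d-1}(1-\beta)}{n}\Big)^{1/(d+1)}\Big\}.$$

**Theorem 4.1 (Minimax rate)** *Let $d\ge2$. There are positive constants $c,C,\kappa_0$, depending only on $d$, such that the following hold for all $n\ge1$ and $\kappa\ge\kappa_0$.*

*(i) For every $P\in\mathcal P_\kappa$,*
$$\mathrm E\Big[\sup_{x\in\mathbb R^d}\ \sup_{\beta\in(0,1]}\beta\,\big|LD_H^\beta(x,P^{(n)})-LD_H^\beta(x,P)\big|\Big]\le C\Big(\frac{\kappa^{d-1}}n\Big)^{1/(d+1)}.$$

*(ii) For every $x\in\mathbb R^d$ and $\beta\in(0,1]$,*
$$\sup_{P\in\mathcal P_\kappa}\mathrm E\big|LD_H^\beta(x,P^{(n)})-LD_H^\beta(x,P)\big|\le C\,r_n(\beta,\kappa).$$

*(iii) For every $x\in\mathbb R^d$, $\beta\in(0,1]$ and estimator $\hat D_n=\hat D_n(X_1,\dots,X_n)$,*
$$\sup_{P\in\mathcal P_\kappa}\mathrm E\big|\hat D_n-LD_H^\beta(x,P)\big|\ge c\,r_n(\beta,\kappa).$$

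Sample local depth is thus rate-optimal at all levels, without knowledge of $\kappa$. We note three consequences.

First, for fixed $\kappa$ and $\beta_n\le1/2$, consistency uniformly over $\mathcal P_\kappa$ is possible if and only if $n\beta_n^{d+1}\to\infty$. It then holds uniformly in $x\in\mathbb R^d$ and $\beta\ge\beta_n$. This is much stronger than requiring that the number $n\beta_n$ of neighbors diverges.

Second, for fixed $\kappa$, the worst-case risk has order $n^{-1/2}$ only when $1-\beta_n=O(n^{-1/2})$.

Third, letting $\kappa\to\infty$ shows that, for fixed $\beta<1$, no estimator is consistent uniformly over all absolutely continuous distributions. Hence Theorem 3.1 admits no distribution-free rate.

The least favorable distributions in (iii) depend on $n$ and $\beta$. A fixed regular distribution may allow faster convergence, as we now show.

## 5 EXTREME LOCALIZATION

In this section, $x$ is fixed and we make the following assumption.

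- (A) $P$ belongs to some $\mathcal P_\kappa$ and has a continuous density $f$, which is positive and differentiable at $x$.

For $u\in S^{d-1}$, let $g(u)$ be the value at $0$ of the continuous density of $u'(X-x)$. Then $\|v\|_x=\max_ug(u)|u'v|$ is a norm. Let $W$ be uniform on the centered ball of this norm that has volume one, and put
$$b(u)=\frac{\mathrm E[\operatorname{sign}(u'W)\,\nabla f(x)'W]}{2f(x)^{1+1/d}}.$$

### 5.1 Population behavior

**Theorem 5.1** *Let $d\ge1$ and assume (A). Then, as $\beta\to0$,*
$$LD_H^\beta(x,P)=\frac12-\frac{\mathrm E|\nabla f(x)'W|}{2f(x)^{1+1/d}}\,\beta^{1/d}+o(\beta^{1/d}).$$

For $d=1$ we have $\mathrm E|W|=1/4$, which gives the univariate expansion in Theorem 4.2(i) of PV. For $d\ge2$, the norm $\|\cdot\|_x$ depends on $f$ far from $x$, through its integrals over hyperplanes containing $x$.

### 5.2 Sample behavior

Let $\mathbb G$ be the centered Gaussian process on $S^{d-1}$ with continuous paths and covariance $\frac14\mathrm E[\operatorname{sign}(u'W)\operatorname{sign}(v'W)]$.

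**Theorem 5.2** *Let $d\ge2$, assume (A), and let $\beta_n\to0$ with $n\beta_n\to\infty$. Then*
$$Z_n:=\sqrt{n\beta_n}\,\big(LD_H^{\beta_n}(x,P^{(n)})-LD_H^{\beta_n}(x,P)\big)=O_P(1).$$
*Moreover, with $\lambda_n=(n\beta_n^{1+2/d})^{1/2}$:*

*(i) if $\lambda_n\to\lambda<\infty$, then $Z_n$ converges in law to $\min_u\{\mathbb G(u)+\lambda b(u)\}-\lambda\min_ub(u)$;*

*(ii) if $\lambda_n\to\infty$ and $\nabla f(x)\ne0$, then $Z_n$ converges in law to $\mathcal N(0,1/4)$.*

When $\nabla f(x)\neq0$, the limit therefore changes form at $\beta_n\asymp n^{-d/(d+2)}$. Minima of Gaussian processes also arise for global halfspace depth (Massé, 2004). The additional step here is to show that estimating the neighborhood has a negligible effect.

## A Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$, except in the proofs for Section 5, where they may depend on $P$ and $x$. The letter $H$ denotes a closed halfspace unless stated otherwise. Expectations of suprema are outer expectations where needed.

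**Proof of Theorem 3.1.** By translating the measures, (P1) and (Q1) give
$$D(y_n,\mu_n)\to D(y,\mu)\tag{A.1}$$
whenever $y_n\to y$ and $\mu_n$ converges weakly to an absolutely continuous $\mu$.

Let $x_n\to x\in\mathcal X$, $\beta_n\to\beta>0$, and $Q_n\to P$ weakly. We claim that
$$LD^{\beta_n}(x_n,Q_n)\to LD^\beta(x,P).\tag{A.2}$$
By Skorokhod's theorem, take $Y_n\sim Q_n$ and $Y\sim P$ with $Y_n\to Y$ a.s. By (A.1), $V_n=D(Y_n,(Q_n)_{x_n})$ converges a.s. to $V=D(Y,P_x)$. The distribution function of $V$ is continuous by (N), so that of $V_n$ converges to it uniformly.

Put $a_n=\alpha_{x_n}^{\beta_n}(Q_n)$ and $a=\alpha_x^\beta(P)$. By (3.1), $\Pr[V\ge a_n]\to\beta=\Pr[V\ge a]$. These two events are nested, so the probability of their symmetric difference tends to zero. Also, for every $\varepsilon>0$,
$$\Pr[\{V_n\ge a_n\}\triangle\{V\ge a_n\}]\le\Pr[|V_n-V|>\varepsilon]+\sup_t\Pr[|V-t|\le\varepsilon].$$
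Hence $\Pr[\{V_n\ge a_n\}\triangle\{V\ge a\}]\to0$. The law of $Y_n$ given $V_n\ge a_n$ thus converges weakly to the law of $Y$ given $V\ge a$, which is absolutely continuous. Now (A.1) yields (A.2). Taking $Q_n=P$ proves continuity.

Almost surely, $P^{(n)}\to P$ weakly. If uniform convergence failed on this event, the error would stay away from zero along a subsequence with $(x_n,\beta_n)$ converging in $\mathcal X\times[\beta_0,1]$. This contradicts (A.2), applied to $Q_n=P^{(n)}$ and to $Q_n=P$.

For $\mathcal X=\mathbb R^d$, we must also consider $\|x_n\|\to\infty$. For either choice of $Q_n$, the conditional measures are bounded by $Q_n/\beta_0$. They are therefore tight, and their weak limit points are bounded by $P/\beta_0$, hence absolutely continuous. By (P4$^+$), both local depths tend to zero. □

The next lemma is used for both propositions. Recall that the sets $\{D_H\ge a\}$ and $\{D_H>a\}$ are convex, and that the former is compact when $a>0$.

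**Lemma A.1** *Let $P$ be absolutely continuous, $\varphi=D_H(\cdot,P_x)$ and $K_a=\{\varphi\ge a\}$.*

*(i) If $a>0$ and $H$ meets $K_a$, then $P_x[H\setminus K_a]\ge a$.*

*(ii) Every convex subset $B$ of $\{a\le\varphi\le a+\delta\}$ satisfies $P[B]\le2(d+1)\delta$.*

**Proof of Lemma A.1.** (i) Write $H=\{z:u'z\ge s\}$, and let $s_*=\max_{z\in K_a}u'z\ge s$. The halfspace $\{u'z\ge s_*\}$ contains a point of $K_a$, so its $P_x$-probability is at least $a$. Its interior has the same probability and lies in $H\setminus K_a$.

(ii) Boundaries of convex sets are Lebesgue null, so we may assume that $B$ is open and $P_x[B]>0$. By the centerpoint theorem (Rado, 1946), there is a point $z$ such that $P_x[H\cap B]\ge P_x[B]/(d+1)$ for all $H\ni z$. By separation, $z\in B$.

Given $\varepsilon>0$, choose $H\ni z$ with $P_x[H]\le a+\delta+\varepsilon$. Then $P_x[H\cap K_a]\le\delta+\varepsilon$, by (i) if $a>0$ and trivially otherwise. Since $B\subset K_a$, we get $P_x[B]\le(d+1)\delta$. Finally, $P\le2P_x$. □

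**Proof of Proposition 3.1.** Property (P1) is clear. Property (Q1) is proved by Mizera and Volauf (2002) for $D_H$ and by Dümbgen (1992) for $D_S$. Both depths are at most $(d+1)Q[\{z:\|z\|\ge\|y\|\}]$, so tightness gives (P4$^+$).

For $D_H$, the level set $\{\varphi=a\}$ is a difference of convex sets, so its boundary is null. Its interior is a countable union of balls, each $P$-null by Lemma A.1(ii) with $\delta=0$. This proves (N).

For $D_S$, we use the crossing argument of Liu (1990). Take $x=0$, and let $q$ be a density of $Q=P_0$. Let $y\ne0$ be a Lebesgue density point of $\{q>0\}$, and let $J$ be the segment from $y$ to $sy$, with $s>1$. Draw $Y_1,\dots,Y_{d+1}$ independently from $Q$, and let $F$ be the convex hull of $Y_1,\dots,Y_d$. Let $O$ be the open halfspace containing $y$ that is bounded by the hyperplane through $F$.

Almost surely, $J$ enters or leaves the random simplex only through relative interiors of facets. A crossing of $F$ is an exit exactly when $Y_{d+1}\in O$. Counting exits minus entries gives
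$$D_S(y,Q)-D_S(sy,Q)=(d+1)\,\mathrm E\big[\mathbb I[F\cap J\ne\emptyset]\,(2Q[O]-1)\big].$$
When $F$ crosses $J$, the set $O$ contains $y$, $0$ and $-y$. By symmetry of $Q$, we then have $2Q[O]-1=Q[O\cap(-O)]$. This is positive, since $O\cap(-O)$ is a neighborhood of $y$.

The crossing event has positive probability. Indeed, the $d$-tuples $(z_j)$ in the unit ball whose convex hull meets the ray $\{ty:t>0\}$ have positive Lebesgue measure. For small $\varepsilon$, the hull of the points $y+\varepsilon z_j$ meets $J$. As $y$ is a density point, all these points lie in $\{q>0\}$ for a subset of tuples of positive measure.

Thus $D_S(sy,Q)<D_S(y,Q)$ for all $s>1$. Each level set therefore contains at most one density point on each ray from $0$. By polar coordinates, its density points form a Lebesgue null set. Since $Q$-almost every point is a density point and $P\le2Q$, (N) follows. □

We next need three classical facts. In the last two, $d\ge2$ and $h\in(0,1]$.

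- (F1) For a Vapnik–Chervonenkis (VC) class $\mathcal B$ of subsets of a fixed set $E$, one has $\mathrm E\sup_{B\in\mathcal B}|P^{(n)}[B]-P[B]|\le C\sqrt{P[E]/n}$, with $C$ depending only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).
- (F2) Every nonempty convex $K\subset[-1,1]^d$ lies in a polytope $\Pi$ that has at most $Ch^{-(d-1)/2}$ facets and is within Hausdorff distance $h$ of $K$ (Dudley, 1974). By Steiner's formula, $\mathrm{Vol}(\Pi\setminus K)\le Ch$.
- (F3) There are at most $\exp(Ch^{-(d-1)/2})$ pairs of sets $B^-\subset B^+$ with $\mathrm{Vol}(B^+\setminus B^-)\le h$ such that every convex subset of $[-1,1]^d$ lies between the members of some pair (Bronshtein, 1976; van der Vaart and Wellner, 1996, Corollary 2.7.9).

**Proof of Proposition 4.1.** By affine invariance, assume (4.1). Cover $\mathbb R^d$ by the cube $[-1,1]^d$ and the $2d$ convex pieces $\{y:\pm y_j\ge\max(1,\max_i|y_i|)\}$. These sets overlap in null sets.

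On a piece with index $j$, apply the map with coordinates $y_i/|y_j|$ for $i\ne j$, and $1/|y_j|$ for $i=j$. This is a projective bijection onto a convex subset of the cube, and both it and its inverse preserve convexity. Its Jacobian has absolute value $|y_j|^{-(d+1)}$. On the cube itself, use the identity. In every case, the image $\mu$ of the restriction of $P$ to the piece has density at most $\kappa$.

Fix a piece. Let $K\subset K'$ be the images of its intersections with $\{\varphi>a+\delta\}$ and $\{\varphi\ge a\}$. By Lemma A.1(ii), each convex subset of $K'\setminus K$ has $\mu$-measure at most $2(d+1)\delta$. If $K$ is empty, this applies to $K'$ itself. Otherwise, take $\Pi\supset K$ from (F2). The set $K'\setminus\Pi$ is covered by convex subsets of $K'\setminus K$, one beyond each facet. In both cases,
$$\mu[K'\setminus K]\le C\kappa h+C\delta h^{-(d-1)/2}.$$
For $0<\delta\le1$, take $h=(\delta/\kappa)^{2/(d+1)}$ and sum over the pieces. The case $\delta=0$ follows by monotonicity, and the case $\delta>1$ is trivial. □

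The following deterministic lemma transfers errors on depth to errors on local depth. Fix $x$, $P\in\mathcal P_\kappa$ and any probability measure $Q$. Put $\varphi=D_H(\cdot,P_x)$ and $\psi=D_H(\cdot,Q_x)$. Let
$$\eta_x=\sup|Q[A\cap H]-P[A\cap H]|,$$
where $A$ ranges over the sets $\{\varphi\ge a\}$ and $\{\varphi>a\}$ with $a\in\mathbb R$, and $H$ over closed halfspaces and $\mathbb R^d$. Conditioning on an event of probability at least $\beta$ changes any probability by at most $1-\beta$. Therefore
$$\Delta:=|LD_H^\beta(x,Q)-LD_H^\beta(x,P)|\le2(1-\beta)+\eta_x.\tag{A.3}$$

**Lemma A.2** *Let $\ell=\infty$, or let $\ell$ satisfy $P[\varphi\ge\ell]=2\beta-1$. If $|\min(\psi,\ell)-\min(\varphi,\ell)|\le\delta$ everywhere, then $\beta\Delta\le4\eta_x+2\omega(2\delta)$.*

**Proof of Lemma A.2.** Write $\eta=\eta_x$, $\omega=\omega(2\delta)$, $\hat\alpha=\alpha_x^\beta(Q)$, $\hat R=R_x^\beta(Q)$ and $R=R_x^\beta(P)$. By (N), $P[R]=\beta$.

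Suppose first that $\hat\alpha+\delta<\ell$. Then
$$A^-:=\{\varphi>\hat\alpha+\delta\}\subset\{\psi>\hat\alpha\}\subset\hat R\subset\{\varphi\ge\hat\alpha-\delta\}=:A^+.$$
By (3.1), $P[A^-]\le\beta+\eta$ and $P[A^+]\ge\beta-\eta$. As $P[A^+\setminus A^-]\le\omega$, both probabilities are within $\eta+\omega$ of $\beta$. Each of $A^\pm$ contains or is contained in $R$, so $P[A^\pm\triangle R]\le\eta+\omega$. Bounding $\hat R$ by $A^-$ and $A^+$ now gives
$$|Q[\hat R\cap H]-P[R\cap H]|\le2\eta+\omega$$
for all halfspaces $H$ and for $H=\mathbb R^d$. Consequently,
$$\beta\,\big|Q[H\mid\hat R]-P[H\mid R]\big|\le|Q[\hat R\cap H]-P[R\cap H]|+|Q[\hat R]-\beta|\le4\eta+2\omega .$$
Taking infima over $H\ni x$ proves the claim in this case.

If $\hat\alpha+\delta\ge\ell$, then $\hat R\subset\{\varphi\ge\ell-2\delta\}$. Thus $\beta\le Q[\hat R]\le2\beta-1+\omega+\eta$, that is, $1-\beta\le\omega+\eta$. The claim follows from (A.3). □

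**Proof of Theorem 4.1.** Put $Q=P^{(n)}$, $\gamma=1-\beta$ and $\varepsilon_n=(\kappa^{d-1}/n)^{1/(d+1)}$.

(i) Let $\delta=\sup_H|Q[H]-P[H]|$, and let $\eta$ be the same supremum over all convex Borel sets. For every $x$, we have $|\psi-\varphi|\le\delta$ and $\eta_x\le\eta$. By Lemma A.2 with $\ell=\infty$, the supremum in (i) is at most $4\eta+2\omega(2\delta)$.

By (F1) and Jensen's inequality, $\mathrm E\,\omega(2\delta)\le C\varepsilon_n$. To bound $\eta$, assume (4.1) by affine invariance, and map each piece into the cube as in the proof of Proposition 4.1. Fact (F3) and Hoeffding's maximal inequality, applied to the finitely many sets $B^\pm$, give
$$\mathrm E\,\eta\le C\kappa h+C\big(h^{-(d-1)/2}/n\big)^{1/2}\le C\kappa h+Ch^{-(d-1)/2}n^{-1/2}.$$
With $h=(\kappa^2n)^{-1/(d+1)}$, this is at most $C\varepsilon_n$.

(ii) If $\gamma\ge1/4$, the claim follows from (i) and $\Delta\le1$. Let then $\gamma<1/4$. For fixed $x$, the sets $A$ defining $\eta_x$ are nested, so the sets $A\cap H$ form a VC class whose index is bounded in terms of $d$. Hence $\mathrm E\,\eta_x\le Cn^{-1/2}$, and (A.3) gives
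$$\mathrm E\Delta\le2\gamma+Cn^{-1/2}.$$
This settles the case $\gamma=0$.

For $\gamma>0$, write $K=R_x^{1-2\gamma}(P)=\{\varphi\ge\ell\}$. Then $P[K^c]=2\gamma$, and so $\ell>0$. Let $\delta=\sup_H|Q[H\setminus K]-P[H\setminus K]|$. Since $K$ is symmetric about $x$, the same $\delta$ bounds the corresponding differences between $Q_x$ and $P_x$. By Lemma A.1(i), every $H$ satisfies
$$Q_x[H]\ge P_x[H\setminus K]-\delta\ge\min(P_x[H],\ell)-\delta .$$
Conversely, if $P_x[H]<\ell$, then $H$ misses $K$, so $Q_x[H]\le P_x[H]+\delta$. Together these give $|\min(\psi,\ell)-\min(\varphi,\ell)|\le\delta$.

Fact (F1) with $E=K^c$ yields $\mathrm E\,\delta\le C\sqrt{\gamma/n}$. By Lemma A.2 and Jensen's inequality,
$$\mathrm E\Delta\le Cn^{-1/2}+C\gamma^{1/(d+1)}\varepsilon_n.$$
The smaller of the two bounds on $\mathrm E\Delta$ is at most $Cr_n(\beta,\kappa)$.

(iii) Take $x=0$. We use Le Cam's two-point method. If two distributions have $\chi^2$ divergence at most $1/(4n)$, their $n$-fold products have total variation distance at most $\frac12(e^{1/4}-1)^{1/2}<\frac12$. Under one of them, any estimator then has risk at least a quarter of the difference between the two target values.

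*The term $n^{-1/2}$.* On the unit ball, take the densities proportional to $1+\theta\operatorname{sign}(y_1)$, with $\theta=0$ and $\theta=1/(2\sqrt n)$. Both belong to $\mathcal P_\kappa$ if $\kappa_0$ is large, and their divergence is $1/(4n)$. Both symmetrize to the uniform law, so the neighborhoods are centered balls. The local depth of $0$ is therefore $(1-\theta)/2$. This gives the lower bound $1/(16\sqrt n)$.

*The second term: construction.* Assume $\gamma>0$, and set
$$L=10d,\qquad\rho=\frac1{20d},\qquad m=c_1\min\{\beta,\gamma,\gamma^{1/(d+1)}\varepsilon_n\},\qquad h=\frac{C_1m}\kappa .$$
We choose $C_1$ large, then $\kappa_0\ge C_1$ large, then $c_1\le\rho/2$ small, all depending only on $d$. In particular, $h\le m\le\rho/2$.

Let $B_0$ be the centered ball of radius $\rho$. For $j=1,2$, let $e_j$ be the $j$th coordinate vector, let $B_j$ be the ball with center $Le_j$ and radius $1/2$, and let
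$$S_j=\big\{y:1-h\le\|y\|\le1,\ \big\|y/\|y\|-e_j\big\|\le\rho/2\big\}.$$
The set $S_j$ lies within distance $\rho$ of $e_j$ and has volume at least $ch$.

A cap of height $h$ of the unit ball has volume at most $C_2h^{(d+1)/2}$. Put $\delta=C_2\kappa h^{(d+1)/2}$ and $w=(\gamma-m)/2\ge\gamma/4$. Then $\delta\le Cm\le Cc_1\gamma$ and $\delta^2=C\kappa^{1-d}m^{d+1}\le Cc_1^{d+1}\gamma/n$. For small $c_1$, therefore,
$$\delta\le w/2\qquad\text{and}\qquad\delta^2\le\gamma/(256n).$$
Writing $U_B$ for the uniform law on $B$, define
$$P_\pm=(\beta-m)U_{B_0}+mU_{S_1\cup(-S_1)}+mU_{S_2}+(w\pm\delta)U_{B_1}+(w\mp\delta)U_{B_2}.$$
These laws are supported in the ball of radius $L+1$, with densities at most $C\max(1,\kappa/C_1)$, where this $C$ does not depend on $C_1$. They satisfy (4.1) when $C_1$ and $\kappa_0$ are large. Their $\chi^2$ divergence is
$$4\delta^2\Big(\frac1{w+\delta}+\frac1{w-\delta}\Big)\le\frac{64\delta^2}\gamma\le\frac1{4n}.$$

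*The second term: neighborhoods.* Let $\varphi$ be the halfspace depth for the symmetrization of $P_+$, and put $a=(w+\delta)/2$. For $s>0$, this symmetrization gives $\{z:u'z\ge s\}$ the mass $\frac12P_+[|u'z|\ge s]$.

Let $y\in B_0\cup S_1\cup(-S_1)$ and $u\in S^{d-1}$. Then $u'y\le s:=|u_1|+\rho$. If $L|u_1|-1/2\ge s$, then $B_1\subset\{|u'z|\ge s\}$, so the above mass is at least $a$. Otherwise,
$$s<\frac{1/2+\rho}{L-1}+\rho<\frac1{8d}.$$
The slab $\{|u'z|<s\}$ then contains a fraction at most $2ds\le1/4$ of each of $B_1$ and $B_2$. Here we used that the volumes $v_d$ of unit balls satisfy $v_d\ge2v_{d-1}/d$. The mass is thus at least $3w/4\ge a$. In both cases the halfspace $\{u'z\ge u'y\}$ has mass at least $a$, so $\varphi(y)\ge a$.

Next let $y\in S_2$ and $u=y/\|y\|$, so that $|u_1|\le\rho/2$. On $B_0\cup S_1\cup(-S_1)\cup B_1$ we have $|u'z|\le3/4<1-h$. The part of $S_2$ where $|u'z|\ge1-h$ lies in one cap of height $h$, and so has mass at most $\delta$. Hence $\varphi(y)\le((w-\delta)+\delta)/2<a$.

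Finally, if $y$ is interior to $B_j$ with $j\in\{1,2\}$, the choice $u=e_j$ shows that $\varphi(y)<P_+[B_j]/2\le a$.

It follows that $R_0^\beta(P_+)$ equals $B_0\cup S_1\cup(-S_1)$ up to a $P_+$-null set, since this union has probability exactly $\beta$. The conditional law is symmetric, so $LD_H^\beta(0,P_+)=1/2$.

Exchanging the first two coordinates exchanges the symmetrizations of $P_+$ and $P_-$. Thus $R^\beta_0(P_-)$ equals $B_0\cup S_2$ up to a $P_-$-null set. The halfspace $\{z_2\le0\}$ then gives $LD_H^\beta(0,P_-)=(\beta-m)/(2\beta)$.

The two local depths differ by $m/(2\beta)$, so the risk is at least $m/(8\beta)$. Combining this with the first lower bound proves (iii). □

**Proof of Theorem 5.1.** Take $x=0$. Put
$$F_u(s)=P[|u'X|<s],\qquad T(v)=\sup_{u\in S^{d-1}}F_u(|u'v|),\qquad G(t)=P[T(X)\le t].$$
For $v\ne0$, only directions with $u'v>0$ matter in the infimum defining $D_H(v,P_0)$, so
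$$D_H(v,P_0)=(1-T(v))/2.\tag{A.4}$$
This identity holds for any probability measure. The function $T$ is even and nondecreasing along rays. By (N), $G$ is continuous, and $R^\beta:=R_0^\beta(P)=\{T\le t_\beta\}$ with $G(t_\beta)=\beta$.

By (A) and dominated convergence, the density of $u'X$ at $s$ is jointly continuous in $(u,s)$. It is positive at $s=0$, hence lies between $c$ and $C$ for $|s|\le s_0$, say. It follows that $T(v)=(2+o(1))\|v\|_x$ as $v\to0$.

Let $K$ be the support of $W$ and $\rho_\beta=(\beta/f(0))^{1/d}$. Monotonicity along rays, continuity of $f$ and $P[R^\beta]=\beta$ give
$$(1-o(1))\rho_\beta K\subset R^\beta\subset(1+o(1))\rho_\beta K,\qquad t_\beta\asymp\beta^{1/d}.\tag{A.5}$$
Let $p_\beta(u)=P[u'X\ge0\mid R^\beta]-1/2$. Using the symmetry of $R^\beta$, then $f(v)-f(0)=\nabla f(0)'v+o(\|v\|)$ and (A.5), we obtain
$$p_\beta(u)=\frac1{2\beta}\int_{R^\beta}\operatorname{sign}(u'v)\,(f(v)-f(0))\,dv=\beta^{1/d}(b(u)+o(1)),\tag{A.6}$$
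uniformly in $u$.

Now $LD_H^\beta(0,P)=1/2+\min_up_\beta(u)$. If $\nabla f(0)=0$, then $b\equiv0$. Otherwise, the continuous function $b$ has the unique minimizer $u_0=-\nabla f(0)/\|\nabla f(0)\|$, where its numerator equals $-\mathrm E|\nabla f(0)'W|$. The result follows. □

**Proof of Theorem 5.2.** Keep the preceding notation, and write $\beta=\beta_n$ and $k=n\beta$.

*Step 1: thin shells.* The bounds on the marginal densities give a constant $c_0>0$ with $F_u(\theta s)\le(1-c_0(1-\theta))F_u(s)$ for $s\le s_0$ and $\theta\in[0,1]$. Hence $T(\theta v)\le(1-c_0(1-\theta))T(v)$ for $\|v\|\le s_0$.

Let $t'>0$ be small, $t\le t'$, and $\theta=1-(t'-t)/(c_0t')$. If $\theta\ge0$, then $\theta\{T\le t'\}\subset\{T\le t\}$. Since $f$ is bounded and $\mathrm{Vol}\{T\le t'\}\le Ct'^d$, we get
$$G(t')-G(t)\le Ct'^{\,d-1}(t'-t).\tag{A.7}$$
If $\theta<0$, the same bound follows from $G(t')\le Ct'^d$.

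*Step 2: locating the sample neighborhood.* Define $\hat T$ from $P^{(n)}$ as $T$ was defined from $P$. Let $\tau$ and $\hat\tau$ be the $\lceil k\rceil$th smallest values of $T(X_i)$ and of $\hat T(X_i)$. By (A.4), the observations in the sample neighborhood are indexed by $I=\{i:\hat T(X_i)\le\hat\tau\}$. Since $G(\tau)$ is a uniform order statistic,
$$G(\tau)=\beta+O_P(\sqrt k/n),\qquad\tau=O_P(\beta^{1/d}).$$

Let $s_n=\beta^{1/(2d)}$ and $\delta_n=\sup_{u,\,s\le s_n}|P^{(n)}[|u'z|<s]-F_u(s)|$. Slabs form a VC class, hence a Donsker class, and the probabilities of these slabs tend to zero uniformly. Asymptotic equicontinuity gives $\delta_n=o_P(n^{-1/2})$. As $d\ge2$ and $k\to\infty$, also $\delta_n=o_P(\beta^{1/d})$.

On the ball of radius $s_n$, we have $|\hat T-T|\le\delta_n$. Outside it, both functions are at least $cs_n-\delta_n$, by monotonicity along rays. With probability tending to one, this lower bound exceeds $\tau+2\delta_n$. On that event, $|\hat\tau-\tau|\le\delta_n$, and $I$ differs from $I_0=\{i:T(X_i)\le\tau\}$ only through observations in
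$$\Sigma_n=\{\tau-2\delta_n<T\le\tau+2\delta_n\}.$$
By (A.7) and $(d-1)/d\ge1/2$,
$$P[\Sigma_n]=o_P(\beta^{(d-1)/d}n^{-1/2})=o_P(\sqrt k/n).$$

*Step 3: replacing the neighborhood by $R^\beta$.* Let $\Sigma_n'=\{T\le\tau\}\triangle R^\beta$ and $E_M=\{|G(T)-\beta|\le M\sqrt k/n\}$. For large $M$ and $n$, both $\Sigma_n$ and $\Sigma'_n$ lie in $E_M$ with probability arbitrarily close to one. Moreover, $P[E_M]\le2M\sqrt k/n$. By (F1),
$$n|P^{(n)}[B]-P[B]|=O_P(k^{1/4})$$
uniformly over the sets $B=\{t<T\le t'\}\cap H\cap E_M$, where $H$ is a halfspace or $\mathbb R^d$. In particular, $\#(I\triangle I_0)=o_P(\sqrt k)$. Since $\#I_0=\lceil k\rceil$ a.s., we have $\#I=k+o_P(\sqrt k)$.

Put $\sigma_u(v)=\mathbb I[u'v\ge0]-1/2$. The set $\Sigma_n'$ is symmetric, shrinks to $0$ in probability, and has volume $O_P(\sqrt k/n)$. Hence
$$n\int_{\Sigma'_n}\sigma_u\,dP=n\int_{\Sigma'_n}\sigma_u(v)(f(v)-f(0))\,dv=o_P(\sqrt k).$$
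Combining these bounds gives, uniformly in $u$,
$$\sum_{i\in I}\sigma_u(X_i)=\sum_{i=1}^n\sigma_u(X_i)\mathbb I[X_i\in R^\beta]+o_P(\sqrt k)=kp_\beta(u)+\sqrt k\,\mathbb G_n(u)+o_P(\sqrt k),$$
where $\mathbb G_n(u)=\sqrt{n/\beta}\int_{R^\beta}\sigma_u\,d(P^{(n)}-P)$.

Sample local depth equals $1/2+\inf_u\sum_{i\in I}\sigma_u(X_i)/\#I$. Replacing $\#I$ by $k$ changes it by $o_P(k^{-1/2})$. Therefore
$$Z_n=\inf_u\{\sqrt k\,p_\beta(u)+\mathbb G_n(u)\}-\min_u\sqrt k\,p_\beta(u)+o_P(1).\tag{A.8}$$

*Step 4: the limit.* We apply the central limit theorem for classes changing with $n$ (van der Vaart and Wellner, 1996, Theorem 2.11.22) to the functions $\beta^{-1/2}\sigma_u\mathbb I_{R^\beta}$. Its conditions hold for the following reasons.

- The classes have uniformly bounded VC index.
- The envelope $\beta^{-1/2}\mathbb I_{R^\beta}$ has second moment one, and satisfies Lindeberg's condition because $k\to\infty$.
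- By (A.5), the law of $X/\rho_\beta$ given $X\in R^\beta$ converges in total variation to that of $W$. Hence the covariances converge to those of $\mathbb G$, and the $L^2(P)$ increments tend to zero uniformly over pairs of directions whose distance tends to zero.

Thus $\mathbb G_n$ is asymptotically equicontinuous and converges weakly to $\mathbb G$ in the supremum norm.

By (A.8), $|Z_n|\le\sup_u|\mathbb G_n(u)|+o_P(1)=O_P(1)$. By (A.6), $\sqrt k\,p_\beta=\lambda_n(b+o(1))$ uniformly, so (i) follows from the continuous mapping theorem.

For (ii), let $u_n$ minimize $p_\beta$, and let $\hat u_n$ attain the first infimum in (A.8) to within $1/n$. After division by $\lambda_n$, both criteria in (A.8) converge uniformly to $b$, the first in probability. Hence $u_n\to u_0$, and $\hat u_n\to u_0$ in probability. Finally,
$$\mathbb G_n(\hat u_n)+o_P(1)\le Z_n\le\mathbb G_n(u_n)+o_P(1).$$
By equicontinuity, $Z_n=\mathbb G_n(u_0)+o_P(1)$, which converges in law to $\mathcal N(0,1/4)$. □
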